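\documentclass[a4paper,11pt,fleqn]{article}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{On comparison theorems for the preconditioned AOR method:\\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song gave four theorems comparing the spectral radii of the AOR iteration matrices of $A$ and
$(I+Q)A$. Here $0\le\gamma\le1$ and $0<\omega\le1$ are the AOR parameters, both matrices are
L-matrices, $A$ has unit diagonal, and $Q$ is nonnegative and nonzero with zero diagonal.
We derive these theorems from one entrywise inequality, except for one case, which is false.
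A $4\times4$ example shows that, for reducible $A$, preconditioning can raise a spectral radius
equal to $1$. We recover this case when $Q$ vanishes wherever $A$ does.
For irreducible $A$ and $\gamma<1$, the proof gives a strict comparison whenever the spectral
radius differs from $1$, with no further hypothesis. For an irreducible nonsingular M-matrix it
gives a necessary and sufficient condition for strict improvement.
\end{abstract}

\section{Introduction}

Let
\[
Ax=b,\qquad A=(a_{i,j})\in{\mathscr R}^{n\times n},\quad n\ge2,
\]
be a linear system, and write $A=D-L-U$, with $D$ diagonal and nonsingular, $L$ strictly lower
triangular and $U$ strictly upper triangular. The AOR method of Hadjidimos \cite{Ha78} is the
stationary iteration with matrix
\[
{\mathscr L}_{\gamma,\omega}(A)=(D-\gamma L)^{-1}[(1-\omega)D+(\omega-\gamma)L+\omega U].
\]
It includes the Jacobi, Gauss-Seidel and SOR methods. Throughout the paper,
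\[
0\le\gamma\le1,\qquad 0<\omega\le1 .
\]

One may try to lower the spectral radius of this matrix by passing to $PAx=Pb$, where $P=I+Q$ and
$Q$ is nonnegative. Particular choices of $Q$ were analysed for Z-matrices in
\cite{EMT01,GJS91,KKNU97,LS00,Mi87,NT06}, among many other papers. Wang and Song \cite{WS09}
treated general $Q$, and Salkuyeh, Hasani and Beik \cite{SHB11} used their results to compare
different preconditioners.

The work closest to ours is Song's paper \cite{So20}. Its main results, Theorems 3.1--3.4, concern
an arbitrary nonzero $Q\ge0$ with zero diagonal such that $PA$ is an L-matrix. They treat in turn
the cases where $A$ is an L-matrix, a nonsingular M-matrix, an irreducible L-matrix and an
irreducible nonsingular M-matrix. The last two assert strict inequalities under lists of
additional conditions. The proofs expand $PA$ into triangular pieces and use three comparison
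lemmas for splittings. They also need a perturbation argument for reducible $A$ and a separate
deflation argument for the Gauss-Seidel method.

We give a proof that needs none of these steps. The eigenvalue problem for the AOR matrix amounts
to multiplying the entries of $A$ by positive weights $w_{i,j}$. We put the same weights on $P$.
The whole comparison then rests on the sign of $w_{i,k}w_{k,j}-w_{i,j}$, and strictness is read
from the cases in which this number vanishes. Beyond this we use only the Perron-Frobenius theorem
and the Collatz-Wielandt bounds.

One assertion of \cite{So20} cannot be proved, because it is false. Theorem 3.1 there says that a
spectral radius equal to $1$ stays equal to $1$, and Example \ref{ex:false} refutes this for
reducible $A$. We prove every other assertion of the four theorems, under the original hypotheses
or weaker ones. We also prove the exceptional assertion under an extra hypothesis, which holds for
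all preconditioners of the form $q_{i,j}=-\alpha_{i,j}a_{i,j}$.

Section \ref{se2} collects standard facts. Section \ref{se3} proves the four theorems, checks
Song's lists of conditions, and treats the exceptional case. Section \ref{se4} contains closing
remarks.

\section{Some notions and lemmas}\label{se2}

For a matrix or vector $X$ we write $X\ge0$ if all entries are nonnegative, $X>0$ if moreover
$X\ne0$, and $X\gg0$ if all entries are positive. The vector of ones is $e$. A \emph{Z-matrix} has
nonpositive off-diagonal entries. It is an \emph{L-matrix} if its diagonal entries are positive,
and a \emph{nonsingular M-matrix} if it has a nonnegative inverse.

A nonempty set $S\subseteq\{1,\dots,n\}$ is \emph{closed} for $B$ if $b_{i,j}=0$ whenever $i\in S$
and $j\notin S$. Thus $B$ is irreducible exactly when its only closed set is $\{1,\dots,n\}$.
The directed graph of $B$ has an edge $i\to j$ when $i\neq j$ and $b_{i,j}\ne0$. The principal
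submatrix on $S$, with the indices in their original order, is $B[S]$.

\begin{lemma}[{\cite[Theorem 2.20]{Va00}, \cite[Theorem 2-1.11]{BP94}}]\label{lem:pf}
Let $T\ge0$ be square. Then $\rho(T)$ is an eigenvalue of $T$, with right and left eigenvectors
that are $>0$. If $Tx\ge\alpha x$ for some $x>0$, then $\rho(T)\ge\alpha$. If $Tx\le\beta x$ for
some $x\gg0$, then $\rho(T)\le\beta$.
\end{lemma}

For an L-matrix $B=D-L-U$, put
\[
M_B=D-\gamma L,\quad N_B=(1-\gamma)L+U,\quad T_B=M_B^{-1}N_B,\quad r(B)=\rho(T_B).
\]
Then $B=M_B-N_B$, $M_B^{-1}\ge0$ and $N_B\ge0$. Since
${\mathscr L}_{\gamma,\omega}(B)=(1-\omega)I+\omega T_B$, Lemma \ref{lem:pf} gives
\begin{equation}\label{eq:omega}
\rho({\mathscr L}_{\gamma,\omega}(B))=1-\omega+\omega\,r(B).
\end{equation}

\begin{definition}
For $\lambda>0$ let $s=1/\lambda$ and $t=\gamma+(1-\gamma)s$. For any $n\times n$ matrix $X$, define
\[
X_\lambda=(w_{i,j}x_{i,j}),\qquad
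w_{i,j}=\begin{cases}s,& i<j,\\ 1,& i=j,\\ t,& i>j.\end{cases}
\]
\end{definition}

The weights are positive, so $X_\lambda$ has the same sign pattern as $X$. Also $X_1=X$, and for
an L-matrix $B$,
\begin{equation}\label{eq:pencil}
B_\lambda=M_B-\lambda^{-1}N_B=M_B(I-\lambda^{-1}T_B).
\end{equation}
The use of such a pencil is classical; see the proof of the Stein-Rosenberg theorem in
\cite{Va00}, and \cite{MOSTV98}. The next three lemmas are standard, and we include their proofs.

\begin{lemma}\label{lem:test}
Let $B$ be an L-matrix, $r=r(B)$ and $\lambda>0$.
\begin{itemize}
\item[(i)] $r<\lambda$ if and only if $B_\lambda x\gg0$ for some $x\gg0$.
\item[(ii)] If $B_\lambda x\le0$ for some $x>0$, then $r\ge\lambda$.
\item[(iii)] If $r>0$, there are $x>0$ and $y>0$ with $B_rx=0$ and $y^TB_r=0$.
\end{itemize}
\end{lemma}

\begin{proof}
A nonsingular nonnegative matrix maps positive vectors to positive vectors. If $r<\lambda$, then
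$B_\lambda^{-1}=\sum_{m\ge0}(T_B/\lambda)^mM_B^{-1}\ge0$, and we take $x=B_\lambda^{-1}e$.
Multiplication by $M_B^{-1}$ turns $B_\lambda x\gg0$ into $T_Bx\ll\lambda x$, and
$B_\lambda x\le0$ into $T_Bx\ge\lambda x$. Lemma \ref{lem:pf} now gives the rest of (i), and (ii).
For (iii), take right and left eigenvectors $x,u>0$ of $T_B$ for $r$, and put $y^T=u^TM_B^{-1}$.
\end{proof}

\begin{lemma}\label{lem:supp}
Let $B$ be a Z-matrix, $y>0$ and $y^TB\ge0$. Then $S=\{i:y_i>0\}$ is closed for $B$.
In particular, $y\gg0$ if $B$ is irreducible.
\end{lemma}

\begin{proof}
For $j\notin S$, the sum $\sum_{i\in S}y_ib_{i,j}$ is nonnegative and has no positive term.
So all its terms vanish.
\end{proof}

\begin{lemma}\label{lem:irr}
Let $B$ be an irreducible L-matrix of order at least $2$, and $r=r(B)$. Then $r>0$, and $B_rx=0$
for some $x\gg0$.
\end{lemma}

\begin{proof}
Fix a cycle in the graph of $B$, and let $c>0$ be the product of $|b_{i,j}|/b_{i,i}$ over its
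edges. Suppose $r=0$, and put $\lambda=\min\{c,1\}$. Lemma \ref{lem:test}(i) gives $x\gg0$ with
$b_{i,i}x_i>w_{i,j}|b_{i,j}|x_j$ on every edge. All weights are at least $1$, and some edge of the
cycle has $i<j$. Multiplying around the cycle yields $1>c/\lambda$, which is false. Hence $r>0$.
Now use Lemma \ref{lem:test}(iii), and apply Lemma \ref{lem:supp} to $B_r^T$.
\end{proof}

\section{Preconditioned AOR method and comparison theorems}\label{se3}

We adopt the setting of \cite[Section 3.1]{So20}. From now on $A$ is a Z-matrix with unit
diagonal, $Q=(q_{i,j})>0$ has zero diagonal, and
\[
P=I+Q,\qquad \tilde A=(\tilde a_{i,j})=PA .
\]
When $\tilde A$ is an L-matrix, we put $\varrho=\rho({\mathscr L}_{\gamma,\omega}(A))$ and
$\tilde\varrho=\rho({\mathscr L}_{\gamma,\omega}(\tilde A))$. The four conclusions at issue,
called Theorems A--D in \cite{So20}, are the following.
\begin{itemize}
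\item[(A)] Either $\tilde\varrho\le\varrho<1$, or $\tilde\varrho=\varrho=1$, or
$\tilde\varrho\ge\varrho>1$.
\item[(B)] $\tilde\varrho\le\varrho<1$.
\item[(C)] Either $\tilde\varrho<\varrho<1$, or $\tilde\varrho=\varrho=1$, or
$\tilde\varrho>\varrho>1$.
\item[(D)] $\tilde\varrho<\varrho<1$.
\end{itemize}
Write $M,N,r$ for $M_A,N_A,r(A)$, and $\tilde M,\tilde N,\tilde r$ for the same objects formed
from $\tilde A$. The map $r\mapsto1-\omega+\omega r$ is strictly increasing and fixes $1$.
By (\ref{eq:omega}), it therefore suffices to prove each comparison for $r$ and $\tilde r$.

\subsection{General preconditioners}

Let $[i<j]$ be $1$ if $i<j$ and $0$ otherwise. Note that $q_{i,k}a_{k,j}<0$ forces $k\ne i,j$.

\begin{definition}
An index $i$ is \emph{active} if there are $k$ and $j$ such that $q_{i,k}a_{k,j}<0$ and, in the
case $\gamma=1$, also
\begin{equation}\label{eq:asc}
[i<k]+[k<j]>[i<j].
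\end{equation}
\end{definition}

Inequality (\ref{eq:asc}) says that the route $i\to k\to j$ has more upward steps than the direct
step $i\to j$. Upward steps were counted for a different Gauss-Seidel comparison by Gemignani and
Poloni \cite[Section 6]{GP21}.

The following lemma is the heart of the proof. It replaces the expansions in
\cite[Lemma 3.2]{So20}, which are attributed there to the method of \cite{WS09}.

\begin{lemma}\label{lem:key}
For $\lambda>0$, define $R(\lambda)$ by
\begin{equation}\label{eq:key}
\tilde A_\lambda=P_\lambda A_\lambda+R(\lambda).
\end{equation}
Then $R(\lambda)\ge0$ for $\lambda\le1$, and $R(\lambda)\le0$ for $\lambda\ge1$.
For $\lambda\ne1$, row $i$ of $R(\lambda)$ is nonzero if and only if $i$ is active.
\end{lemma}

\begin{proof}
The $(i,j)$ entry of $R(\lambda)$ is $\sum_k(w_{i,j}-w_{i,k}w_{k,j})p_{i,k}a_{k,j}$.
The terms with $k=i$ or $k=j$ vanish, so this entry equals
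\[
\sum_{k\ne i,j}(w_{i,k}w_{k,j}-w_{i,j})\,q_{i,k}|a_{k,j}| .
\]
Clearly $R(1)=0$. Let $\lambda<1$, so that $1\le t\le s$ and $s>1$. For $k\ne i,j$ we have
\begin{align*}
&w_{i,k}w_{k,j}\ge st\ge s\ge w_{i,j} &&\text{if $i<k$ or $k<j$},\\
&w_{i,k}w_{k,j}=t^2\ge t=w_{i,j} &&\text{if $i>k>j$}.
\end{align*}
If $\gamma<1$, then $t>1$, and $w_{i,k}w_{k,j}>w_{i,j}$ in both cases. If $\gamma=1$, then
$w_{i,j}=s^{[i<j]}$, and $w_{i,k}w_{k,j}>w_{i,j}$ exactly when (\ref{eq:asc}) holds.
For $\lambda>1$ we have $0<s\le t\le1$ and $s<1$, and the same argument applies with all
inequalities between weights reversed.
\end{proof}

Our Theorems \ref{thm:A}--\ref{thm:D} correspond, in order, to Theorems 3.1--3.4 of \cite{So20}.

\begin{theorem}\label{thm:A}
Let $\tilde A$ be an L-matrix.
\begin{itemize}
\item[(i)] If $\varrho<1$, then $\tilde\varrho\le\varrho$.
\item[(ii)] If $\varrho\ge1$, then $\tilde\varrho\ge\varrho$.
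\item[(iii)] If $\varrho=1$ and $A$ is irreducible, then $\tilde\varrho=1$.
\end{itemize}
Thus {\upshape(A)} holds, except possibly when $A$ is reducible and $\varrho=1$.
\end{theorem}

\begin{proof}
(i) Let $r<\lambda<1$, and choose $x\gg0$ with $A_\lambda x\gg0$ by Lemma \ref{lem:test}(i).
Since $P_\lambda\ge I$ and $R(\lambda)\ge0$, (\ref{eq:key}) gives $\tilde A_\lambda x\gg0$.
Hence $\tilde r<\lambda$. As $\lambda\in(r,1)$ was arbitrary, $\tilde r\le r$.

(ii) Choose $x>0$ with $A_rx=0$. Then $\tilde A_rx=R(r)x\le0$, so $\tilde r\ge r$ by
Lemma \ref{lem:test}(ii).

(iii) Lemma \ref{lem:irr} gives $x\gg0$ with $Ax=0$. Then $\tilde Ax=0$, that is,
$T_{\tilde A}x=x$. Lemma \ref{lem:pf} gives $\tilde r=1$.
\end{proof}

The exception is real; see Section \ref{se33}.

\begin{theorem}\label{thm:B}
Let $A$ be a nonsingular M-matrix and $\tilde A$ a Z-matrix. Then $\tilde A$ is an L-matrix and
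{\upshape(B)} holds.
\end{theorem}

\begin{proof}
Put $x=A^{-1}e\gg0$. Since $\tilde Ax=Pe\gg0$, the Z-matrix $\tilde A$ has a positive diagonal.
Since $A_1x=e$, Lemma \ref{lem:test}(i) gives $r<1$. Apply Theorem \ref{thm:A}(i).
\end{proof}

For the strict comparisons we use a single condition:
\begin{itemize}
\item[(H)] Every closed set of $\tilde A$ contains an active index.
\end{itemize}
Equivalently, every index is active or has a path to an active index in the graph of $\tilde A$.

\begin{theorem}\label{thm:C}
Let $A$ be irreducible and $\tilde A$ an L-matrix. Then {\upshape(H)} implies {\upshape(C)}.
Moreover, {\upshape(H)} holds in each of the following cases:
\begin{itemize}
\item[(a)] $\gamma<1$.
\item[(b)] $\tilde A$ is irreducible and some index is active.
\item[(c)] The indices $2,\dots,n-1$ are active. In addition, $1$ is active, or $n$ is active, or
$\tilde a_{n,j}<0$ for some $j\in\{2,\dots,n-1\}$.
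\end{itemize}
\end{theorem}

\begin{proof}
Take $x\gg0$ with $A_rx=0$ from Lemma \ref{lem:irr}. By Lemma \ref{lem:key},
\begin{equation}\label{eq:res}
\tilde A_rx=R(r)x,\qquad\text{and}\qquad (\tilde A_rx)_i=0\ \text{ if $i$ is not active}.
\end{equation}
In view of Theorem \ref{thm:A}, we need only exclude $\tilde r=r\ne1$. In that event
Lemma \ref{lem:test}(iii) gives $y>0$ with $y^T\tilde A_r=0$, so $y^TR(r)x=0$. The nonzero entries
of $R(r)$ have one sign and $x\gg0$. Hence no index with $y_i>0$ is active. By
Lemma \ref{lem:supp} these indices form a closed set of $\tilde A$, contrary to (H).

For the second assertion, suppose that $S$ is closed for $\tilde A$ and has no active index.

(a) Every row of $A$ has a negative entry, so the rows of $Q$ indexed by $S$ are zero.
These rows of $\tilde A$ and $A$ therefore agree, and $S$ is closed for $A$.
Thus $S=\{1,\dots,n\}$ and $Q=0$, a contradiction.

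(b) Here $S=\{1,\dots,n\}$, which contains an active index.

(c) Here $S\subseteq\{1,n\}$. If $S=\{i\}$, then $(\tilde A_rx)_i=\tilde a_{i,i}x_i>0$, contrary
to (\ref{eq:res}). So $S=\{1,n\}$, and each of the three alternatives excludes this.
\end{proof}

Pairing a left with a right Perron vector is also the idea of \cite[Lemma 2.11]{So20}. Here we
need only that the support of $y$ is closed, not that $y$ is positive.

\begin{theorem}\label{thm:D}
Let $A$ be an irreducible nonsingular M-matrix and $\tilde A$ a Z-matrix.
\begin{itemize}
\item[(i)] {\upshape(D)} holds if and only if {\upshape(H)} holds.
\item[(ii)] {\upshape(D)} holds if $\tilde M\le M$ and $\tilde M\ne M$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:B}, $\tilde A$ is an L-matrix and $\tilde r\le r<1$. By Lemma \ref{lem:irr},
$r>0$ and $A_rx=0$ for some $x\gg0$.

(i) Theorem \ref{thm:C} shows that (H) implies (D). Conversely, let $S$ be closed for $\tilde A$
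with no active index. By (\ref{eq:res}), $\tilde A_r[S]$ annihilates $(x_i)_{i\in S}$. As $S$ is
closed, $\tilde A_r$ is singular. By (\ref{eq:pencil}), $r$ is an eigenvalue of $T_{\tilde A}$,
so $\tilde r=r$.

(ii) Suppose $\tilde r=r$. Take $y>0$ with $y^T\tilde A_r=0$, and put $z=P^Ty\ge y$.
From $rMx=Nx\ge0$ and $ry^T\tilde M=y^T\tilde N\ge0$ we get
\[
Ax=(1-r)Mx\ge0,\qquad z^TA=y^T\tilde A=(1-r)y^T\tilde M\ge0 .
\]
Thus $z\gg0$ by Lemma \ref{lem:supp}, and $\tilde Mx=PAx+\tilde Nx\ge0$. Evaluating $z^TAx$ in
both ways gives
\[
z^TMx=y^T\tilde Mx\le z^T\tilde Mx .
\]
This is impossible, since $M-\tilde M>0$ and $x,z\gg0$.
\end{proof}

In the setting of Theorem \ref{thm:D}, (H) is the chain condition of Shivakumar and Chew
\cite{SC74} for the diagonally dominant matrix $\tilde A_r\,{\rm diag}(x)$; see \cite{Az19} for
its necessity. The proof of (ii) is a variant of the argument in \cite[Lemma 2.13]{So20}.

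\subsection{Song's sufficient conditions}

It remains to check that the hypotheses of \cite[Theorems 3.3 and 3.4]{So20} are covered.
Let $A$ be irreducible. Inequality (\ref{eq:asc}) holds precisely for the three orderings
\begin{equation}\label{eq:ord}
i<k<j,\qquad k<j\le i,\qquad j\le i<k .
\end{equation}
Song's quantity $\delta^{(1)}_{i,j}(1)$ is the sum of $-q_{i,k}a_{k,j}$ over all $k$ satisfying
(\ref{eq:ord}). For $\gamma=1$ he uses the following conditions on an index $i$.

\begin{center}
\begin{tabular}{lll}
& Condition on $i$ & Labels in \cite[Theorem 3.3]{So20}\\ \hline
R1 & $\delta^{(1)}_{i,j}(1)>0$ for some $j$ & $ii_1$, $iv_1$\\
R2 & $q_{i,i+1}>0$, or $i=n$ and $q_{n,1}>0$ & $ii_2$, $ii_3$, $iv_2$, $iv^b$\\
R3 & $q_{i,k}a_{k,i}<0$ for some $k$ & $ii_4$, $iv_3$\\
R4 & $i<n$ and $q_{i,n}a_{n,j}<0$ for some $j\le i$ & $ii_5$, $iv_4$\\
R5 & $q_{i,k}a_{k,1}<0$ for some $k>i$ & $ii_6$, $iv_5$\\
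R6 & $q_{i,k}a_{k,k+1}<0$ for some $k<n$ & $ii_7$, $iv_6$\\
R7 & $q_{i,1}a_{1,j}<0$ for some $2\le j\le i$ & $ii_8$, $iv_7$\\
R8 & $i=n$ and $q_{n,k}a_{k,j}<0$ for some $k<j$ & $iv^a$
\end{tabular}
\end{center}

Each of them makes $i$ active. Indeed, R1 restates the definition, and each of R3--R8 exhibits a
triple satisfying (\ref{eq:ord}). In R2, let $k=i+1$, or $k=1$ if $i=n$. Then every $j\ne k$
satisfies (\ref{eq:ord}), and irreducibility supplies one with $a_{k,j}<0$.

The next corollary contains \cite[Theorems 3.3 and 3.4]{So20}.

\begin{corollary}\label{cor:song}
Let $A$ be irreducible and $\tilde A$ an L-matrix. Then {\upshape(C)} holds under each of the
following conditions:
\begin{itemize}
\item[(1)] $\gamma<1$.
\item[(2)] $\gamma=1$ and $\tilde A$ is irreducible. Either some index satisfies one of R1--R8, or
$a_{n,1}<0$ and $a_{k,k+1}<0$ for all $k<n$.
\item[(3)] $\gamma=1$ and each of $2,\dots,n-1$ satisfies one of R1--R8. In addition, $1$ or $n$
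satisfies one of R1--R8, or $\tilde a_{n,j}<0$ for some $j\in\{2,\dots,n-1\}$.
\end{itemize}
If $A$ is an irreducible nonsingular M-matrix and $\tilde A$ is a Z-matrix, then {\upshape(D)}
holds under each of (1)--(3), and also under the following condition:
\begin{itemize}
\item[(4)] $\tilde a_{i,j}\le a_{i,j}$ for all $i>j$. Either $\tilde a_{i,i}<1$ for some $i$, or
$\gamma>0$ and $\tilde a_{i,j}<a_{i,j}$ for some $i>j$.
\end{itemize}
\end{corollary}

\begin{proof}
Under the last alternative of (2), any entry $q_{i,k}>0$ gives R6 if $k<n$ and R5 if $k=n$.
So (1), (2) and (3) imply (a), (b) and (c) of Theorem \ref{thm:C}, respectively. They therefore
give (C), and (D) by Theorem \ref{thm:D}(i). Finally,
$\tilde a_{i,i}=1+\sum_{k\ne i}q_{i,k}a_{k,i}\le1$ for all $i$. Hence (4) gives $\tilde M\le M$
and $\tilde M\ne M$, and Theorem \ref{thm:D}(ii) applies.
\end{proof}

Condition (1) covers parts (i) and (iii) of \cite[Theorem 3.3]{So20}. These require in addition
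that $\tilde A$ be irreducible, or that the first $n-1$ rows of $Q$ be nonzero; neither is needed.
Condition (2) covers part (ii). Condition (3) covers part (iv): the alternative $iv^c$ there says
that $\tilde a_{n,j}<0$ for some $j\in\{2,\dots,n-1\}$, while $iv^d$ and $iv^e$ both require the
index $1$ to satisfy one of R1--R6. Condition (4) is part (ii) of \cite[Theorem 3.4]{So20}.

For $\gamma=1$ some extra condition is necessary, even when $\tilde A$ is irreducible.

\begin{example}
Let $0<q<a<1$, and let $q_{3,2}=q$ be the only nonzero entry of $Q$. Take
\[
A=\begin{pmatrix}1&0&-a\\-a&1&0\\0&-a&1\end{pmatrix},\qquad
\tilde A=\begin{pmatrix}1&0&-a\\-a&1&0\\-qa&q-a&1\end{pmatrix}.
\]
The only triple with $q_{i,k}a_{k,j}<0$ is $(i,k,j)=(3,2,1)$, so for $\gamma=1$ no index is
active. Indeed $\det A_\lambda=\det\tilde A_\lambda=1-a^3/\lambda$, and $\tilde r=r=a^3$.
\end{example}

\subsection{The reducible case with spectral radius one}\label{se33}

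Theorem 3.1 of \cite{So20} asserts (A) whenever $A$ and $\tilde A$ are L-matrices. This fails for
every admissible pair $(\gamma,\omega)$.

\begin{example}\label{ex:false}
Let $q_{1,3}=q_{1,4}=1$ be the only nonzero entries of $Q$, so that $P$ is nonsingular. Take
\[
A=\begin{pmatrix}1&-1&0&0\\-1&1&0&0\\0&-1&1&-1\\0&0&-1&1\end{pmatrix},\qquad
\tilde A=\begin{pmatrix}1&-2&0&0\\-1&1&0&0\\0&-1&1&-1\\0&0&-1&1\end{pmatrix}.
\]
Both are block lower triangular L-matrices. A diagonal block
$\left(\begin{smallmatrix}1&-c\\-1&1\end{smallmatrix}\right)$ contributes to $T_A$ or
$T_{\tilde A}$ the roots of $\lambda^2=c(\gamma\lambda+1-\gamma)$ as eigenvalues. For $c=1$ the
roots are $1$ and $\gamma-1$. For $c=2$ they are $\gamma\pm\sqrt{1+(1-\gamma)^2}$. Hence
\[
r=1<\gamma+\sqrt{1+(1-\gamma)^2}=\tilde r .
\]
So $\varrho=1<\tilde\varrho$, and none of the three alternatives in (A) holds.
\end{example}

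The proof in \cite{So20} approximates $A$ by irreducible matrices. When $\varrho=1$, their
spectral radii can exceed $1$, and then the inequality that is passed to the limit points the
other way. The statement becomes true if $Q$ respects the block structure of $A$.

\begin{corollary}\label{cor:block}
Let $\tilde A$ be an L-matrix. Suppose that $q_{i,j}>0$ only if there is a path from $i$ to $j$ in
the graph of $A$. Then {\upshape(A)} holds.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:A}, it suffices to show that $r=1$ implies $\tilde r\le1$. Let $S$ run over
the strongly connected components of the graph of $A$. One permutation makes both $A$ and $P$
block triangular with respect to these components, and hence also $\tilde A$, $M$, $N$, $\tilde M$
and $\tilde N$. Therefore
\[
\tilde A[S]=P[S]A[S],\qquad r=\max_S r(A[S]),\qquad \tilde r=\max_S r(\tilde A[S]).
\]
If $Q[S]=0$, then $\tilde A[S]=A[S]$. Otherwise $A[S]$ is irreducible of order at least $2$, and
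parts (i) and (iii) of Theorem \ref{thm:A} apply to it. In both cases $r(\tilde A[S])\le1$.
\end{proof}

The path hypothesis holds if $q_{i,j}=0$ whenever $a_{i,j}=0$. In particular it holds for
$q_{i,j}\le-a_{i,j}$ ($i\neq j$) and for $q_{i,j}=-\alpha_{i,j}a_{i,j}$. So Corollary 3.5 and
Theorem 3.5 of \cite{So20}, which assert (A) for these two classes, remain valid.

\section{Conclusions}\label{se4}

The four general comparison theorems of \cite{So20}, with one false case removed, follow from the
sign of $(PA)_\lambda-P_\lambda A_\lambda$. The same argument covers all $0\le\gamma\le1$ and
$0<\omega\le1$, and hence the Jacobi and Gauss-Seidel methods and the SOR method with
$0<\omega\le1$.

For irreducible $A$, condition (H) is sufficient for the strict comparison (C), and it is
automatic when $\gamma<1$. We have shown it to be necessary only for irreducible nonsingular
M-matrices. For reducible $A$ with $\varrho=1$, the inequality $\tilde\varrho\ge1$ always holds,
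while equality needs a further hypothesis such as that of Corollary \ref{cor:block}.

\end{document}
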